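# A Sharp Saddle Point Threshold for the Nonmonotone Adaptive Trust Region Method

Claude

*Autonomous unpublished manuscript*

**Abstract**—The nonmonotone adaptive trust region method of Zhang and Zhang starts each iteration with the radius $\|g_k\|/m_k$, where $m_k$ is the least eigenvalue of a positive definite modification of the model matrix. Its global convergence theorem gives a stationary limit point. We study which saddle points can be limit points of an infinite run. We assume a $C^2$ objective with a bounded level set, bounded matrices, exact subproblem solutions, and a first radius that vanishes with the gradient. For asymptotically exact Hessians, a strict saddle can be a limit point only if $m_k$ is asymptotically at least $\sigma+\nu$ there, where $-\sigma$ is the least eigenvalue of the Hessian and $\nu$ is its least nonnegative eigenvalue. This threshold is sharp at every nondegenerate saddle with an indefinite Hessian. It follows that all limit points are second-order stationary if the modification is asymptotically within a factor $\kappa<2$ of the smallest possible one. This fails for $\kappa=2$. We also give a sharp bound for inexact Hessians. Finally, with exact Hessians and any semialgebraic modification, the method converges to a local minimizer from almost every starting point, for almost every member of a finite-dimensional family of perturbations of a coercive $C^3$ objective.

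**Keywords**—Trust region method, Adaptive radius, Nonmonotone technique, Second-order convergence, Saddle points.

## 1. INTRODUCTION

We study the problem

$$\min_{x\in R^n} f(x), \tag{1}$$

with $f$ of class $C^2$. Our notation is as follows.

- $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm.
- $g$ and $H$ are the gradient and Hessian of $f$. Their values at the iterate $x_k$ are $g_k$ and $H_k$, and $f_k=f(x_k)$.
- $B_k$ is a symmetric model matrix, and $\hat B_k=B_k+E_k$ is a positive definite modification of it. We put $m_k=\lambda_{\min}(\hat B_k)=1/\|\hat B_k^{-1}\|$.
- For a symmetric matrix $A$, $\sigma(A)=\max\{0,-\lambda_{\min}(A)\}$, and $\nu(A)$ is the least nonnegative eigenvalue of $A$, or $+\infty$ if there is none.
- A stationary point $x$ is a *strict saddle* if $\sigma(H(x))>0$, and *second-order stationary* otherwise. It is *nondegenerate* if $H(x)$ is nonsingular.

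A classical advantage of trust region methods is that they reach second-order stationary points [1,2]. Nonmonotone versions are treated in [2,3]. The usual proofs use the fact that the radius does not collapse near a strict saddle, so that a step along negative curvature gives a fixed decrease.

Adaptive methods [4,5] tie the radius to the gradient. Zhang and Zhang [6] combined the subproblem

$$\min_{d\in R^n}\ g_k^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad \|d\|\le\alpha=c^p\,\frac{\|g_k\|}{m_k},\qquad p=0,1,\dots, \tag{2}$$

with the nonmonotone technique of Grippo, Lampariello and Lucidi [7]. They take $\hat B_k$ from the Schnabel–Eskow factorization [8]. Their main theorem states that $\liminf\|g_k\|=0$ if the level set and the matrices are bounded. First-order results for related rules are found in [9–11].

The radius in (2) may tend to zero at a saddle, so the classical second-order argument does not apply. The known remedy is to tie the radius to a measure that also contains $\sigma(B_k)$ [12–14]. The closest work is that of Rieussec and Bastin [14], who use $\max\{\|g_k\|,\sigma(B_k)\}$. They describe this change as indispensable, since rules tied to $\|g_k\|$ alone can halt or collapse at a saddle. Other approaches prove avoidance of saddles from almost every starting point [15,16], or randomize the step [17]. We know of no earlier criterion that decides when a radius proportional to the gradient already excludes a saddle.

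This paper gives such a criterion for the method of [6]. The subproblems are solved exactly and the boundedness assumptions of [6] are kept.

1. Suppose that the run is infinite and that the first radius vanishes with the gradient. Theorem 3.1 bounds the negative curvature at *every* limit point, for arbitrary bounded $B_k$. For asymptotically exact $B_k$, a strict saddle $x^*$ can be a limit point only if $m_k$ is asymptotically at least $\sigma(H(x^*))+\nu(H(x^*))$ near it. No genericity or nondegeneracy is needed.
2. Theorem 3.2 is a converse for exact Hessians. Every nondegenerate saddle with an indefinite Hessian, at which $m_k$ is a continuous function of $x_k$ and exceeds this threshold, is the limit of some infinite run.
3. Theorem 3.3 covers semialgebraic modifications that may violate the criterion. For exact Hessians and generic coercive $C^3$ objectives, almost every starting point leads to a local minimizer.

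Several tools are borrowed. The proof that $g_k\to0$ adapts the argument of [7]. Invariant cones and fixed points in sequence spaces come from stable manifold theory, and the growth of the gradient along negative curvature is used for a modified Newton method in [18]. The pulling back of null sets through countably many step maps follows [15,16], and polynomial perturbations are in the spirit of [19].

Section 2 states the algorithm and Section 3 contains the analysis. Section 4 shows by examples that the bounds are sharp, and Section 5 lists what remains open.

## 2. ALGORITHM MODEL

For a solution $d$ of (2) and a fixed integer $N\ge0$, put

$$\mathrm{pred}=-g_k^Td-\tfrac12d^TB_kd,\qquad F_k=\max_{0\le j\le\min\{k,N\}}f_{k-j}.$$

The following is the method of [6] with zero stopping tolerance.

**ALGORITHM MODEL.**

**Step 0.** Fix $c,\eta\in(0,1)$, $N\ge 0$ and $x_0\in R^n$. Set $k=0$.

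**Step 1.** Stop if $g_k=0$. Otherwise form $B_k$ and $\hat B_k$, and set $p=0$.

**Step 2.** Take a global solution $d$ of (2). If $F_k-f(x_k+d)<\eta\,\mathrm{pred}$, increase $p$ by one and repeat this step.

**Step 3.** Set $x_{k+1}=x_k+d$, increase $k$ by one, and return to Step 1.

We write $d_k,p_k,\alpha_k,\mathrm{pred}_k$ for the accepted values. The repetition of Step 2 is the *inner cycle*, and a sequence produced by the algorithm is a *run*.

**REMARK.**

(i) A feasible $d$ solves (2) if and only if there is a multiplier $\lambda\ge0$ with

$$(B_k+\lambda I)d=-g_k,\qquad B_k+\lambda I\succeq0,\qquad\lambda(\alpha-\|d\|)=0. \tag{3}$$

The solution is unique if $B_k+\lambda I\succ0$; see [1,2]. We write $\lambda_k$ for the multiplier of $d_k$.

(ii) Every solution satisfies the Cauchy bound [2]

$$\mathrm{pred}\ge\tfrac12\|g_k\|\min\{\alpha,\ \|g_k\|/\|B_k\|\}. \tag{4}$$

(iii) If (2) has several solutions, any of them may be taken.

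## 3. ANALYSIS OF CONVERGENCE

**Assumption 3.1.**

(i) The set $L(x_0)=\{x\mid f(x)\le f(x_0)\}$ is bounded.

(ii) There is an $M>0$ with $\|B_k\|\le M$ and $\|\hat B_k\|\le M$ for all $k$.

**Assumption 3.2.** The run is infinite, and at least one of the following holds.

(a) $\|g_k\|/m_k\to0$ along every subsequence on which $g_k\to0$.

(b) $\|B_k-H_k\|\to0$ along every subsequence on which $g_k\to0$, and no limit point is a stationary point with a singular positive semidefinite Hessian.

Assumption 3.1 is what the analysis in [6] uses. There $\hat B_k$ is required to be safely positive definite. Condition (a) holds if this is read as $\inf_k m_k>0$. It also holds if $m_k\ge\|g_k\|^{1/2}$.

**LEMMA 3.1.** *Let $d$ solve (2) with multiplier $\lambda$, and suppose that $\|B_k-H(z)\|\le\varepsilon$ whenever $\|z-x_k\|\le\alpha$. Then $\|g(x_k+d)+\lambda d\|\le\varepsilon\|d\|$. If $\sigma(B_k)>0$, then*

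$$\lambda\ge\sigma(B_k),\qquad\|d\|=\alpha,\qquad\mathrm{pred}\ge\tfrac12\sigma(B_k)\alpha^2 . \tag{5}$$

*If also $(1-\eta)\sigma(B_k)\ge\varepsilon$, then $d$ is accepted.*

PROOF. Taylor's formula gives $\|g(x_k+d)-g_k-B_kd\|\le\varepsilon\|d\|$, and $g_k+B_kd=-\lambda d$ by (3). Also by (3),
$$\mathrm{pred}=\tfrac12d^T(B_k+\lambda I)d+\tfrac12\lambda\|d\|^2,$$
and (5) follows. Finally, $f(x_k+d)\le f_k-\mathrm{pred}+\varepsilon\alpha^2/2$. Under the last hypothesis this is at most $F_k-\eta\,\mathrm{pred}$. □

**LEMMA 3.2.** *Under Assumption 3.1, every inner cycle is finite, $x_k\in L(x_0)$, and $\{F_k\}$ is nonincreasing. There is an $a>0$ such that $\mathrm{pred}_k\ge a\|g_k\|^2$ for all $k$.*

PROOF. Let $\Lambda$ bound $\|H\|$ within distance one of $L(x_0)$, and put $b=(1-\eta)/(\Lambda+M)$. Suppose that $x_k\in L(x_0)$ and $\alpha\le\min\{1,b\|g_k\|\}$. By (4), $\mathrm{pred}\ge\|g_k\|\alpha/2$. The error of the model is at most $(\Lambda+M)\alpha^2/2\le(1-\eta)\mathrm{pred}$, so the step is accepted. Hence the inner cycle ends, with $\alpha_k\ge\min\{\|g_k\|/M,\ c,\ cb\|g_k\|\}$ and

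$$f_{k+1}\le F_k-\eta\,\mathrm{pred}_k. \tag{6}$$

By induction, $F_{k+1}\le F_k\le f_0$ and $x_{k+1}\in L(x_0)$. Since $g$ is bounded on $L(x_0)$, $\alpha_k$ is at least a fixed multiple of $\|g_k\|$. Now apply (4). □

**LEMMA 3.3.** *Under Assumptions 3.1 and 3.2, $g_k\to0$ and $d_k\to0$.*

PROOF. We first show that $d_k\to0$ along any subsequence on which $\mathrm{pred}_k\to0$. On such a subsequence $g_k\to0$, by Lemma 3.2. In case (a), use $\|d_k\|\le\|g_k\|/m_k$. In case (b), it suffices to consider a further subsequence with $x_k\to\bar x$, on which $B_k\to H(\bar x)$. If $H(\bar x)\succ0$, then (3) gives $\|d_k\|\le\|B_k^{-1}\|\|g_k\|\to0$. Otherwise $\sigma(H(\bar x))>0$, and (5) gives $d_k\to0$.

Let $F=\lim F_k$, and choose $l(k)\in[k-N,k]$ with $f_{l(k)}=F_k$. We claim that $f_{l(k)-j}\to F$ for each fixed $j\ge0$. This is clear for $j=0$. If it holds for $j$, then (6) gives $\mathrm{pred}_{l(k)-j-1}\to0$, and so $d_{l(k)-j-1}\to0$. Uniform continuity of $f$ on $L(x_0)$ gives the claim for $j+1$.

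Every $k$ equals $l(k+N)-j$ for some $0\le j\le N$. Hence $f_k\to F$, and (6) gives $\mathrm{pred}_k\to0$. Both assertions follow. □

For a limit point $x^*$, write $H^*=H(x^*)$, $\sigma=\sigma(H^*)$ and $\nu=\nu(H^*)$. Consider all subsequences with $x_k\to x^*$. Let $e$ be the largest limit of $\|B_k-H_k\|$ along them, and let $\underline m$ and $\overline m$ be the smallest and largest limits of $m_k$.

**LEMMA 3.4.** *Let Assumptions 3.1 and 3.2 hold, let $x^*$ be a limit point, and let $\varepsilon>e$ satisfy $(1-\eta)(\sigma-\varepsilon)\ge\varepsilon$. For every small $\rho>0$ and all large $k$ with $\|x_k-x^*\|\le\rho$, we have $\|g_k\|=m_k\|d_k\|$ and*

$$\lambda_k\ge\sigma-\varepsilon,\qquad\|g_k+(H^*+\lambda_kI)d_k\|\le\varepsilon\|d_k\|,\qquad\|g_{k+1}+\lambda_kd_k\|\le\varepsilon\|d_k\|. \tag{7}$$

PROOF. For small $\rho$ and large $k$ with $\|x_k-x^*\|\le\rho$, we have $\|B_k-H(z)\|\le\varepsilon$ whenever $\|z-x^*\|\le2\rho$. In particular, $\sigma(B_k)\ge\sigma-\varepsilon>0$. By Lemma 3.1, every trial step lies on the boundary, and every trial step with $\alpha\le\rho$ is accepted. Thus $p_k\ge1$ would imply $\|d_k\|>c\rho$, which Lemma 3.3 excludes for large $k$. So $p_k=0$ and $\|d_k\|=\|g_k\|/m_k$. Now (7) follows from (3) and Lemma 3.1. □

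Suppose that $\sigma>0$. Let $P$ be the orthogonal projector onto the span of the eigenvectors of $H^*$ with negative eigenvalues, and let $Q=I-P$. Let $\sigma_0$ be the least modulus of a negative eigenvalue, and define

$$V_t(y)=\|Py\|-t\|Qy\|,\qquad0<t\le1.$$

The next lemma is purely algebraic. We shall apply it both to gradients and to differences of gradients.

**LEMMA 3.5.** *Let $0<\varepsilon\le t\sigma_0/64$ and $\lambda\ge\sigma-\varepsilon$. Suppose that the vectors $y,y^+,d$ satisfy*

$$\|y+(H^*+\lambda I)d\|\le\varepsilon\|d\|,\qquad\|y^++\lambda d\|\le\varepsilon\|d\|.$$

(i) *If $V_t(y)\ge0$, then $V_t(y^+)\ge V_t(y)+t\sigma_0\|d\|/4$.*

(ii) *If $V_t(y^+)<0$, then $\|Pd\|\le2t\|d\|$.*

PROOF. The case $d=0$ is trivial, so let $\|d\|=1$. Put $a=\|Pd\|$ and $b=\|Qd\|$. Then $a+b\ge1$, and $\varepsilon/\lambda\le t/32$. On the range of $P$, the eigenvalues of $H^*+\lambda I$ lie in $[-\varepsilon,\lambda-\sigma_0]$, so their moduli are at most $\lambda-\sigma_0+2\varepsilon$. On the range of $Q$ they are at least $\lambda$. Therefore

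$$\|Py\|\le(\lambda-\sigma_0)a+3\varepsilon,\qquad\|Qy\|\ge\lambda b-\varepsilon,$$
$$\|Py^+\|\ge\lambda a-\varepsilon,\qquad\|Qy^+\|\le\lambda b+\varepsilon.$$

It follows that $V_t(y^+)-V_t(y)\ge\sigma_0a-6\varepsilon$.

If $V_t(y)\ge0$, then $\lambda a\ge t\lambda b-4\varepsilon$. So $a\ge t(1-a)-t/8$, and $a\ge7t/16$. Then $\sigma_0a-6\varepsilon\ge t\sigma_0/4$, which proves (i).

If $V_t(y^+)<0$, then $\lambda a<t\lambda b+2\varepsilon$, so $a\le2t$. □

**LEMMA 3.6.** *Let Assumptions 3.1 and 3.2 hold, let $V$ be a function with $V(y)\le\|y\|$, and let $\gamma,\rho>0$. Suppose that, for all large $k$,*

$$\|x_k-x^*\|\le\rho\ \text{ and }\ V(g_k)\ge0\quad\Longrightarrow\quad V(g_{k+1})\ge V(g_k)+\gamma\|d_k\|.$$

*Then $V(g_k)<0$ for all large $k$ with $\|x_k-x^*\|\le\rho/2$.*

PROOF. Take $k$ so large that the implication holds from $k$ on and $\|g_j\|<\gamma\rho/2$ for all $j\ge k$. Suppose that $\|x_k-x^*\|\le\rho/2$ and $V(g_k)\ge0$. By induction on $j>k$,

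$$\gamma\sum_{i=k}^{j-1}\|d_i\|\le V(g_j)\le\|g_j\|<\gamma\rho/2.$$

Indeed, this bound keeps $x_j$ within distance $\rho$ of $x^*$, so the implication applies again. Thus $\|g_j\|\ge\gamma\|d_k\|>0$ for all $j>k$, contrary to Lemma 3.3. □

We can now prove the main result.

**THEOREM 3.1.** *Under Assumptions 3.1 and 3.2, $g_k\to0$. Moreover, let $x^*$ be any limit point with $\sigma>0$.*

(i) *We have*

$$\sigma\le\max\Big\{\overline m+2e,\ \frac{2-\eta}{1-\eta}\,e\Big\}. \tag{8}$$

(ii) *If $e=0$, then $\nu$ is finite and*

$$\sigma+\nu\le\underline m. \tag{9}$$

PROOF. The first assertion is in Lemma 3.3.

(i) Suppose that (8) fails. Then there are $\varepsilon>e$ and $m'>\overline m$ with
$$\gamma:=\sigma-2\varepsilon-m'>0,\qquad(1-\eta)(\sigma-\varepsilon)\ge\varepsilon.$$
For small $\rho$ and large $k$ with $\|x_k-x^*\|\le\rho$, Lemma 3.4 gives

$$\|g_k\|\le m'\|d_k\|,\qquad\|g_{k+1}\|\ge(\sigma-2\varepsilon)\|d_k\|.$$

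So Lemma 3.6 applies with $V(y)=\|y\|$. It gives $\|g_k\|<0$ for some $k$, which is impossible.

(ii) Fix $t\in(0,1/4]$, and choose $\varepsilon\in(0,t\sigma_0/64]$ with $(1-\eta)(\sigma-\varepsilon)\ge\varepsilon$. By (7) and Lemma 3.5(i), Lemma 3.6 applies with $V=V_t$.

Take any subsequence with $x_k\to x^*$. On it $x_{k+1}\to x^*$ as well, so $V_t(g_{k+1})<0$ for large $k$. Lemma 3.5(ii) gives $\|Qd_k\|\ge(1-2t)\|d_k\|$. Hence $Q\ne0$, and $\nu$ is finite. By Lemma 3.4,

$$m_k\|d_k\|=\|g_k\|\ge\|Qg_k\|\ge\big[(\sigma-\varepsilon+\nu)(1-2t)-\varepsilon\big]\|d_k\|.$$

Thus $\underline m\ge(\sigma-\varepsilon+\nu)(1-2t)-\varepsilon$. Letting $t\to0$ proves (9). □

Since (9) involves $\underline m$, a saddle is excluded even if $m_k$ is below the threshold, by a fixed margin, only at infinitely many of the iterates that approach it.

Any modification that makes $B_k$ positive semidefinite has norm at least $\sigma(B_k)$. The next result shows how much larger it may be.

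**COROLLARY 3.1.** *Let Assumption 3.1 hold for an infinite run, and suppose that*

$$\|E_k\|\le\kappa\,\sigma(B_k)+\delta_k,\qquad1\le\kappa<2. \tag{10}$$

*Suppose that $\delta_k\to0$ and $\|B_k-H_k\|\to0$ along every subsequence on which $g_k\to0$. Then some limit point is second-order stationary. If Assumption 3.2 holds, then every limit point is second-order stationary.*

PROOF. Let Assumption 3.2 hold, and suppose that a limit point is a strict saddle. There $e=0$. From $m_k\le\lambda_{\min}(B_k)+\|E_k\|$ we get $\overline m\le(\kappa-1)\sigma<\sigma$, contrary to (9).

If Assumption 3.2 fails, then (b) fails. So some limit point is stationary with a positive semidefinite Hessian. □

For example, take $\delta_k=\|g_k\|^{1/2}$ and $E_k=\max\{0,\delta_k-\lambda_{\min}(B_k)\}I$. Then both (10) and condition (a) hold.

**COROLLARY 3.2.** *Let Assumption 3.1 hold, let $B_k=H_k$, and let all stationary points in $L(x_0)$ be nondegenerate. Then an infinite run converges to a stationary point $x^*$. If (10) holds with $\delta_k\to0$, then $H^*\succ0$. If $H^*\succ0$, $H$ is Lipschitz near $x^*$, and $E_k=0$ for large $k$, then the convergence is Q-quadratic.*

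PROOF. Assumption 3.2(b) holds. The compact set $L(x_0)$ contains finitely many stationary points, so Lemma 3.3 implies convergence. The second assertion follows from Corollary 3.1.

The last assertion is argued as in [6, Theorem 3.2]. For large $k$ the Newton step $d$ is feasible with $p=0$. Its predicted reduction is $d^TH_kd/2$ and the error of the model is $o(\|d\|^2)$, so it is accepted. □

We next show that the threshold (9) is exact at every nondegenerate saddle with an indefinite Hessian.

**THEOREM 3.2.** *Let $x^*$ be a nondegenerate stationary point with $\sigma>0$ and $\nu<\infty$. Let $B_k=H_k$ and $m_k=m(x_k)$, where $m$ is continuous near $x^*$. If $m(x^*)>\sigma+\nu$, then there are starting points arbitrarily near $x^*$ whose runs are infinite and converge to $x^*$.*

PROOF. Use $y=g(x)$ as a coordinate near $x^*$. Write $y=(u,v,w)$, where $u=Py$, $v$ is the component in the eigenspace of $\nu$, and $w$ belongs to the larger eigenvalues. Put

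$$K=\{y\mid\ \|u\|\le t\|v\|,\ \|w\|\le t\|v\|,\ 0<\|v\|\le\rho\}.$$

Choose a compact interval $J\subset(\sigma,\infty)$ with $m(x^*)-\nu$ in its interior, and consider the equation

$$\|(H(x)+\lambda I)^{-1}y\|/\|y\|=1/m(x).$$

The left side is strictly decreasing in $\lambda$. With $x^*$ in place of $x$ and with $u=w=0$, it equals $1/(\nu+\lambda)$. Fix $t>0$ small. By continuity, for all small $\rho$ and all $y\in K$, the equation has a unique root $\lambda(y)\in J$, and this root is continuous in $y$.

By (3), the first trial step is then uniquely $d=-(H(x)+\lambda(y)I)^{-1}y$. For small $\rho$, Lemma 3.1 shows that it is accepted and that the next gradient is

$$y^+=A(y)y+r(y),\qquad A(y)=\lambda(y)(H^*+\lambda(y)I)^{-1},\qquad\|r(y)\|\le\omega\|v\|.$$

Here $r$ is continuous, and $\omega\to0$ as $\rho\to0$.

The matrix $A(y)$ is block diagonal. Its $u$-block $A_-(y)$ satisfies $\|A_-(y)^{-1}\|\le1$. Its $v$-block is $a(y)I$, where $a(y)$ lies in a fixed compact subset of $(0,1)$. Its $w$-block has norm at most $a(y)-b$ for a fixed $b>0$. Hence, for small $\rho$, there is a $\beta<1$ such that on $K$

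$$0<\|v^+\|\le\beta\|v\|,\qquad\|w^+\|\le t\|v^+\|,\qquad\beta t+\omega\le t. \tag{11}$$

Let $\mathcal C$ be the set of sequences $\xi=(\xi_k)_{k\ge0}$ in the range of $P$ with $\|\xi_k\|\le t$. It is convex, and compact in the product topology. Fix $v_0$ with $\|v_0\|=\rho$, and let $w_0=0$. Given $\xi\in\mathcal C$, define recursively $y_k=(\|v_k\|\xi_k,v_k,w_k)$, where $v_{k+1}$ and $w_{k+1}$ are the last two components of $y_k^+$. By (11), all $y_k$ lie in $K$. Put

$$\xi_k'=A_-(y_k)^{-1}\big(\|v_{k+1}\|\xi_{k+1}-Pr(y_k)\big)/\|v_k\|.$$

By (11), $\xi\mapsto\xi'$ maps $\mathcal C$ into itself. It is continuous, since each $\xi_k'$ depends continuously on finitely many terms of $\xi$. The Schauder–Tychonoff theorem gives a fixed point. For this fixed point, $y_{k+1}=y_k^+$ for all $k$. The corresponding points $x_k$ form a run with $0<\|g_k\|=O(\beta^k)$. □

Example 4.1 shows that the factorization of [8] can give $m_k>\sigma+\nu$. We now prove that such saddles are nevertheless avoided generically. The step is not a differentiable function of $x$ at a saddle in general, so we compare pairs of runs directly. "Null" refers to Lebesgue measure.

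**LEMMA 3.7.** *Let $f\in C^3$ and let $x^*$ be a nondegenerate strict saddle. Let $B_k=H_k$ and $m_k=m(x_k)$, where $m$ is positive and Lipschitz near $x^*$. There is a null set that is entered by every run which satisfies Assumptions 3.1 and 3.2 and converges to $x^*$.*

PROOF. Put $m^*=m(x^*)$.

*Step 1: the steps approach an eigenspace.* For such a run, let $\theta_k=d_k/\|d_k\|$ and $r_k=\theta_k^TH^*\theta_k$. Lemma 3.4 applies with arbitrarily small $\varepsilon$. It shows that $\lambda_k\ge\sigma-o(1)$ and $g_{k+1}/\|g_{k+1}\|=-\theta_k+o(1)$. Also $\|(H_k+\lambda_kI)\theta_k\|=m_k$ for large $k$, so $\{\lambda_k\}$ is bounded. With $A_k=H^*+\max\{\lambda_k,\sigma\}I\succeq0$, equation (3) gives

$$A_{k+1}\theta_{k+1}=m^*\theta_k+o(1). \tag{12}$$

Let $s_i=\theta_{k+1}^TA_{k+1}^i\theta_{k+1}$. Then $s_2\to(m^*)^2$, and $0<s_1\le C$ for large $k$ and a constant $C$. The Cauchy–Schwarz inequality gives $s_2^2\le s_1s_3$. By (12),

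$$r_k-r_{k+1}=\frac{s_3}{s_2}-s_1+o(1)\ge\frac{s_2-s_1^2}{s_1}+o(1)\ge\frac{\|(H^*-r_{k+1}I)\theta_{k+1}\|^2}{C}+o(1). \tag{13}$$

Suppose that $\{r_k\}$ does not converge. Choose a number $\bar r$ strictly between its lower and upper limits that is not an eigenvalue of $H^*$. There are infinitely many $k$ with $r_k<\bar r\le r_{k+1}$. By (13), $r_{k+1}\to\bar r$ along them. The right side of (13) is then eventually positive, which contradicts $r_k<r_{k+1}$.

So $r_k$ converges to some $h$. By (13), $(H^*-hI)\theta_k\to0$, and $h$ is an eigenvalue. Since $\|A_k\theta_k\|\to m^*$, we get $\lambda_k\to\lambda^*:=m^*-h\ge\sigma$.

*Step 2: comparison of two steps.* Fix such an eigenvalue $h$. Call $(x,d,\lambda)$ an $\varepsilon$-triple if

$$(H(x)+\lambda I)d=-g(x),\qquad\|g(x)\|=m(x)\|d\|>0,$$
$$\|x-x^*\|\le\varepsilon,\qquad|\lambda-\lambda^*|\le\varepsilon,\qquad\|(H^*-hI)d\|\le\varepsilon\|d\|.$$

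Then $\|d\|=O(\varepsilon)$ and $g(x)=-m^*d+O(\varepsilon\|d\|)$. Here and below, the constants depend only on $f$, $m$ and $x^*$.

Take two $\varepsilon$-triples $(x,d,\lambda)$ and $(x',d',\lambda')$. Let $\Delta$ denote unprimed minus primed quantities, and put $D=\|\Delta g\|+\|\Delta d\|$. Nondegeneracy gives $\|\Delta x\|=O(\|\Delta g\|)$. Since $H$ is locally Lipschitz, subtracting the two linear equations gives

$$-\Delta g=(H^*+\lambda^*I)\Delta d+(\Delta\lambda)d'+O(\varepsilon D). \tag{14}$$

We claim that $|\Delta\lambda|\,\|d'\|=O(\varepsilon D)$. If $\|\Delta d\|\ge\|d'\|/2$, this follows from $|\Delta\lambda|\le2\varepsilon$. Otherwise put $s=d+d'$, so that $\|s\|\le\frac52\|d'\|$ and $s^Td'\ge\frac32\|d'\|^2$. Subtracting the squares of the two norm equations gives

$$\Delta g^T\big(g(x)+g(x')\big)=m(x)^2\Delta d^Ts+\big(m(x)^2-m(x')^2\big)\|d'\|^2.$$

Since $m$ is Lipschitz, this yields

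$$-\Delta g^Ts=m^*\Delta d^Ts+O(\varepsilon D\|d'\|).$$

On the other hand, the inner product of (14) with $s$ is

$$-\Delta g^Ts=m^*\Delta d^Ts+(\Delta\lambda)s^Td'+O(\varepsilon D\|d'\|).$$

Comparing the two proves the claim.

For small $\varepsilon$, (14) now gives $D=O(\|\Delta d\|)$. Let $\Delta g^+=g(x+d)-g(x'+d')$. Taylor's formula gives $\Delta g^+=\Delta g+H^*\Delta d+O(\varepsilon D)$. Therefore

$$\Delta g+(H^*+\lambda^*I)\Delta d=O(\varepsilon\|\Delta d\|),\qquad\Delta g^++\lambda^*\Delta d=O(\varepsilon\|\Delta d\|). \tag{15}$$

*Step 3: the null set.* Fix $\varepsilon$ so small that the errors in (15) are at most $\sigma_0\|\Delta d\|/64$. Let $S_h$ be the set of initial points of infinite sequences of $\varepsilon$-triples with $x_{k+1}=x_k+d_k\to x^*$.

For two such sequences, $\Delta g_k\to0$. If $V_1(\Delta g_0)>0$, then (15) and Lemma 3.5(i) would give $V_1(\Delta g_k)\ge V_1(\Delta g_0)$ for all $k$, a contradiction. Hence $\|P\Delta g_0\|\le\|Q\Delta g_0\|$.

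So $g(S_h)$ is a Lipschitz graph over a subset of the range of $Q$, and is null. Since $g$ is a diffeomorphism near $x^*$, $S_h$ is null. By Step 1, each run under consideration enters one of the finitely many sets $S_h$. □

For the last theorem we use the following setting.

**Assumption 3.3.**

(i) $f(x)=\varphi(x)+\exp(-\|x\|^2)\,q(x)$, where $\varphi\in C^3$ is fixed and coercive, and $q$ is a polynomial of degree at most three.

(ii) $B_k=H_k$ and $\hat B_k=\hat B(H_k)$. Here $\hat B$ is a fixed semialgebraic map from symmetric matrices to positive definite matrices that is bounded on bounded sets.

Any procedure that uses a bounded number of arithmetic operations, square roots and comparisons defines a semialgebraic map. This includes modified Cholesky factorizations in exact arithmetic. The function $f$ is coercive, so Assumption 3.1 holds for every $x_0$.

The function $m(H)=\lambda_{\min}(\hat B(H))$ is semialgebraic. By $C^1$ cell decomposition [20, Chapter 7], it is $C^1$ on an open set $\Omega$ whose complement is null. We remove the singular matrices from $\Omega$.

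**LEMMA 3.8.** *Under Assumption 3.3, the following hold for almost every $q$.*

(i) *The Hessian at every stationary point lies in $\Omega$.*

(ii) *If $Z$ is null, then so is the set of nonstationary points from which some solution of (2), for some $p$, leads into $Z$.*

PROOF. (i) Prescribe a point $x$, a number $\tau$, a symmetric matrix $S$, and the homogeneous cubic part of $q$. Exactly one $q$ with this cubic part gives $f(x)=\tau$, $g(x)=0$ and $H(x)=S$. This defines a $C^1$ map from the prescribed data to $q$, between spaces of equal dimension. It sends the null set $\{S\notin\Omega\}$ to a null set, and this image contains every $q$ for which (i) fails.

(ii) Let $T$ denote the symmetric tensor of third derivatives, and regard $(g,H,T)$ as free variables. Discard the null set on which $H\notin\Omega$, or $g$ is orthogonal to the eigenspace of $\lambda_{\min}(H)$. Elsewhere $H+\lambda I\succ0$ in (3). So each trial step belongs to one of countably many branches:

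- the Newton branch $d=-H^{-1}g$, with $H\succ0$;
- for each $p$, the boundary branch $d=-(H+\lambda I)^{-1}g$, with $\lambda>\sigma(H)$ and $\|d\|=c^p\|g\|/m(H)$.

By the implicit function theorem, each branch is a $C^1$ function of $(g,H)$ on an open set. The Jacobian determinant of $x\mapsto x+d$ is continuous in $(g,H,T)$ and polynomial in $T$. We show that this polynomial is nonzero for each $(g,H)$.

On the Newton branch, the Jacobian is $-H^{-1}T[d]$, where $T[d]$ is the contraction of $T$ with $d$. Since $d\ne0$, the matrix $T[d]$ ranges over all symmetric matrices. So the determinant is not identically zero.

On a boundary branch, take $T=0$. Differentiation in a direction $z$ gives

$$(H+\lambda I)\dot d+\dot\lambda d=-Hz,\qquad\frac{d^T\dot d}{\|d\|^2}=\frac{g^THz}{\|g\|^2}.$$

If $z\ne0$ lies in the kernel of the Jacobian, then $\dot d=-z$. The first equation gives $\lambda z=\dot\lambda d$, so we may take $z=d$. The second then reads $0=g^T(g+Hd)=-\lambda g^Td$. This is impossible, since $\lambda>0$ and $g^Td<0$.

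Thus the triples $(g,H,T)$ that were discarded, or at which some branch has a singular Jacobian, form a null Borel set. For fixed $x$, the map from $q$ to $(f(x),g(x),H(x),T(x))$ is an affine bijection. By Fubini's theorem, for almost every $q$, almost every $x$ has its triple outside that set. At such an $x$, every applicable branch is a local $C^1$ diffeomorphism. Countably many neighborhoods cover these points for each branch, and (ii) follows. □

**THEOREM 3.3.** *Let Assumption 3.3 hold. For almost every $q$ there is a null set of starting points outside which every run is infinite and converges to a local minimizer with a positive definite Hessian. The convergence is Q-quadratic if $E_k=0$ for large $k$.*

PROOF. Take $q$ as in Lemma 3.8. All stationary points are nondegenerate, so there are at most countably many. Near each of them, $x\mapsto m(H(x))$ is Lipschitz.

Let $Z_0$ consist of the stationary points together with the null sets given by Lemma 3.7 for the strict saddles. Let $Z_{j+1}$ be the set of points from which some trial step leads into $Z_j$. By Lemma 3.8(ii), the union of the $Z_j$ is null.

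A run that starts outside this union never meets $Z_0$. It is therefore infinite, and it converges by Corollary 3.2. By Lemma 3.7, its limit is not a strict saddle. The rate also follows from Corollary 3.2. □

## 4. EXAMPLES

Each example can be checked directly from (3). A function specified only near the origin is extended to a smooth coercive function.

**Example 4.1 (the Schnabel–Eskow modification).** Let $G$ be the $4\times4$ matrix with diagonal entries $1$ and all other entries $-1$, and let $A=G\otimes G$. Then $A$ has unit diagonal, entries $\pm1$, and eigenvalues $\pm4$. Hence $\sigma+\nu=8$.

Apply the factorization of [8] to $A$; see also [21]. Its first phase ends at once, because an elimination step would produce zero diagonal entries. Its second phase raises the first pivot to $15$, the sum of the moduli of the other entries in its column. Later increments are no smaller than the first. So $E\succeq14I$ and $m=\lambda_{\min}(A+E)\ge10$.

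Let $f(x)=x^TAx/2$ for $\|x\|\le1$. Choose an eigenvector $z$ for the eigenvalue $4$ with $0<\|z\|<1$. Extend $f$ smoothly so that $f(x)=f(z)+\|x-z\|^2/2$ for $\|x\|\ge2$. This gluing follows [16, Remark 6].

Take $B_k=H_k$. From any $x_0$ with $\|x_0\|>2$, the Newton step is accepted and gives $x_1=z$. After that, $\lambda_k=m-4>4$ and $x_{k+1}=(1-4/m)x_k$. Thus the method of [6] converges to a strict saddle from every point outside a ball. In particular, Theorem 3.3 cannot hold for every objective.

**Example 4.2 (Corollary 3.1 fails for $\kappa=2$).** Let

$$f(s,u)=\tfrac14s^4+\tfrac14u^4-\tfrac12u^2,\qquad B_k=H_k,\qquad E_k=\big(2\sigma(H_k)+\|g_k\|^{1/2}\big)I.$$

At $(s,0)$ with $0<s<1/9$, we have $m_k=1+s^{3/2}$. The first trial step is $(-\tau,0)$ with $\tau=s^3/m_k$. Its multiplier is $m_k-3s^2>1$, so it is the unique solution of (2). The function value minus the model value is $-s\tau^3+\tau^4/4<0$, so the step is accepted. The run converges to the strict saddle at the origin, although Assumption 3.2(a) holds.

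**Example 4.3 (both terms in (8) are sharp).** For the first term, let $e\ge0$, $m>0$ and $e<\sigma<m+2e$. Choose $0<\nu<\min\{m,\ m+2e-\sigma\}$. Let $f$ be the quadratic form with Hessian $\mathrm{diag}(\nu,-\sigma)$ near the origin, and take

$$B_k=\mathrm{diag}(\nu-e,\ e-\sigma),\qquad\hat B_k=mI.$$

On the first axis, every trial step is $-c^pg_k/m$, with multiplier $m/c^p-\nu+e>\sigma(B_k)$. The run stays on this axis and is infinite. It converges to the saddle because $g_k\to0$.

For the second term, let $N=0$ and $2e<\sigma<(2-\eta)e/(1-\eta)$. Choose $\sigma'$ with $\sigma-2e<\sigma'<\min\{\sigma,\ \eta e/(1-\eta)\}$. Let $f$ be the quadratic form with Hessian $\mathrm{diag}(1,-\sigma',-\sigma)$ near the origin, and take

$$B_k=\mathrm{diag}(1,\ -\sigma'-e,\ e-\sigma),\qquad\hat B_k=\mathrm{diag}(1,m,m),\qquad 0<m<1.$$

At a point of the first axis near the origin, the first trial step has a component along the second axis. Its ratio of actual to predicted reduction does not depend on the point, and tends to $\sigma'/(\sigma'+e)<\eta$ as $m\to0$. So it is rejected for all small $m$. If $c<m/(1+\sigma'+e)$, the second trial step is $-cg_k/m$, and it is accepted. The run converges to the saddle.

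**Example 4.4 (Assumption 3.2 cannot be omitted from Theorem 3.1).** Let $f(x)=x^2/2$ on $R$ and $N\ge1$. Put $x_{2j}=1+2^{-j}$ and $x_{2j+1}=-\tau_j$ with $\tau_j>0$, and set $B_k=\hat B_k=x_k/(x_k-x_{k+1})\in(0,1)$. The first trial step leads from $x_k$ to $x_{k+1}$.

At even $k=2j$, the acceptance ratio is at least $1-\tau_j$. At odd $k=2j+1$, the reduction from $F_k$ is at least $(x_{2j}^2-x_{2j+2}^2)/2>0$, while $\mathrm{pred}=O(\tau_j)$. So all steps are accepted if each $\tau_j$ is small enough. Assumption 3.1 holds, but $g_{2j}\to1$.

## 5. CONCLUDING REMARKS

Under Assumptions 3.1 and 3.2, the conclusion $\liminf\|g_k\|=0$ of [6] is replaced by a sharp curvature bound at every limit point. For asymptotically exact models, the deciding comparison is between $\lambda_{\min}(\hat B_k)$ and the spectral gap $\sigma+\nu$. A radius proportional to the gradient can therefore give second-order convergence, even when it tends to zero. The matrix $\hat B_k$ enters Theorems 3.1 and 3.2 only through $m_k$, so they apply to any rule of the form (2) with bounded positive $m_k$.

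The results have three limitations. First, Theorem 3.1 concerns infinite runs: an iterate that lands exactly on a saddle still stops the algorithm. Second, Theorems 3.1 and 3.2 do not decide the case of equality in (9), although Theorem 3.3 includes it. Third, the proofs use exact solutions of the subproblem, and the threshold for truncated solvers remains to be found. We make no claim about numerical efficiency.
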